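# ON THE LIMITS OF OPTIMALITY CONDITIONS FOR EFFICIENT POINTS IN VECTOR GENERALIZED SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider vector generalized semi-infinite problems with $n$ variables, $p$ convex objectives and a convex lower level problem, where the feasible set $M$ has a convex closure and the extended Mangasarian-Fromovitz constraint qualification holds on $M$. Their weakly and properly efficient points are characterized by a first order multiplier rule. We show that nothing of this kind is possible for efficient points, even for $C^\infty$ data. If $n,p\ge2$, efficiency cannot be expressed by the existence of multipliers, sequences or other elements of a Polish space which satisfy a Borel relation with the data. If $M$ itself is required to be convex, a characterization which is Borel in the data exists exactly when $n\le2$ or $p=1$. For linear-quadratic problems of the first class, weak and proper efficiency are decidable in polynomial time, whereas efficiency is coNP-hard.

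**KEYWORDS:** vector optimization, generalized semi-infinite programming, efficient point, Borel set, computational complexity.

**MSC:** 90C29, 90C34, 90C46, 90C60, 03E15.

**RESUMEN**

Estudiamos problemas vectoriales semi-infinitos generalizados con objetivos y nivel inferior convexos, cuyo conjunto factible tiene clausura convexa y cumple la condición extendida de Mangasarian-Fromovitz. Una regla de multiplicadores caracteriza sus puntos débilmente y propiamente eficientes. Probamos que, con al menos dos variables y dos objetivos, ningún certificado sujeto a una relación boreliana caracteriza los puntos eficientes.

**PALABRAS CLAVE:** optimización vectorial, programación semi-infinita generalizada, punto eficiente, conjunto de Borel.

## 1. INTRODUCTION

The subject of this paper is the problem

$$VGSIP:\quad \text{"min"}\ f(x)=(f_1(x),\dots,f_p(x))\ \text{ s.t. } x\in M,$$

where

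$$M=\{x\in\mathbb R^n\mid G(x,y)\ge0,\ y\in Y(x)\},\qquad Y(x)=\{y\in\mathbb R^m\mid v_l(x,y)\ge0,\ l\in L\}.$$

The set $L$ is finite and non-empty, and $P=\{1,\dots,p\}$. As in [5], we make two standing assumptions:

- The *data* $\pi=(f,G,(v_l)_{l\in L})$ are of class $C^1$. Gradients are written as rows.
- $Y$ is upper semicontinuous with compact, possibly empty, values. Since its graph is closed, this says that $Y$ maps bounded sets to bounded sets.

The points which dominate $\bar x$ form the set

$$\Omega(\bar x)=\Big\{x\in\mathbb R^n\ \Big|\ f_i(x)\le f_i(\bar x),\ i\in P,\ \ \sum_{i\in P}f_i(x)<\sum_{i\in P}f_i(\bar x)\Big\}.$$

**Definition 1.1.** A point $\bar x\in M$ is

(a) *efficient* if $\Omega(\bar x)\cap M=\emptyset$, and *locally efficient* if $\bar x\notin\operatorname{cl}(\Omega(\bar x)\cap M)$,

(b) *weakly efficient* if no $x\in M$ satisfies $f_i(x)<f_i(\bar x)$ for all $i\in P$,

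(c) *properly efficient* (in the sense of Geoffrion [3]) if for some $K>0$

$$f_i(\bar x)-f_i(x)\le K\max\Big\{0,\ \max_{j\in P}\,(f_j(x)-f_j(\bar x))\Big\},\qquad i\in P,\ x\in M.\tag{1.1}$$

Let $\Delta$ be the set of vectors $w=(\alpha,\gamma)\in\mathbb R\times\mathbb R^{|L|}$ whose components are non-negative and sum to one. Put $\mathcal L(x,y,w)=\alpha G(x,y)-\sum_{l\in L}\gamma_lv_l(x,y)$ and, for $x\in M$,

$$\begin{aligned}
Y_0(x)&=\{y\in Y(x)\mid G(x,y)=0\},\\
F(x,y)&=\{w\in\Delta\mid D_y\mathcal L(x,y,w)=0,\ \gamma_lv_l(x,y)=0,\ l\in L\},\\
V(x)&=\{D_x\mathcal L(x,y,w)\mid y\in Y_0(x),\ w\in F(x,y)\}.
\end{aligned}$$

The extended Mangasarian-Fromovitz constraint qualification (EMFCQ) of [7] holds at $x$ if some $d\in\mathbb R^n$ satisfies $ad<0$ for all $a\in V(x)$. LICQ holds at $y\in Y_0(x)$ if the gradients $D_yv_l(x,y)$ with $v_l(x,y)=0$ are linearly independent. We write $\operatorname{co}(S)$ for the convex cone generated by $S$, with $\operatorname{co}(\emptyset)=\{0\}$.

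Guerra-Vázquez, Hernández-Rebollar and Rückmann [5] study the rule

$$\sum_{i\in P}\lambda_iDf_i(\bar x)\in\operatorname{co}(V(\bar x)).\tag{1.2}$$

Under EMFCQ it holds at weakly efficient points with non-negative weights, not all zero, and at properly efficient points with positive weights. They obtain the converse statements when $f_i$ and $v_l$ are convex, $G$ is concave, $Y$ satisfies a set-valued inclusion of Still [12], and LICQ holds at the indices used. For *efficient* points a gap remains between the necessary and the sufficient condition.

In standard semi-infinite programming the feasible set is closed, and efficient points of convex problems are treated in [4]. For VGSIP the feasible set need not be closed [7]. Our aim is to show that, for this reason, the gap cannot be closed under EMFCQ and convexity alone.

**Definition 1.2.** The class $\mathcal C$ consists of the problems VGSIP for which

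- the functions $f_i$ are convex,
- $G(x,\cdot)$ is convex and the $v_l(x,\cdot)$ are concave for every $x$,
- EMFCQ holds at every point of $M$, and
- $\operatorname{cl}M$ is convex.

The subclass $\mathcal C^*$ consists of those problems for which $M$ itself is convex.

These convexity assumptions differ from those in [5]: we use the usual convex lower level problem and impose convexity on the feasible set directly. The instances constructed in Theorem 3.5 satisfy both sets of convexity assumptions on the functions.

To prove that no optimality condition exists, we have to say what a condition is. For fixed $n,p,m,L$, let $\mathcal X$ be the space of all pairs $(\pi,\bar x)$ of $C^1$ data and points, with locally uniform convergence of functions and gradients. This space is Polish, that is, separable and completely metrizable.

**Definition 1.3.** (a) A *Borel condition* is a Borel set $\mathcal S\subset\mathcal X$.

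(b) A *certificate condition* is a set

$$\mathcal S=\{(\pi,\bar x)\mid(\pi,\bar x,\zeta)\in\mathcal R\text{ for some }\zeta\in\mathcal Z\},$$

where $\mathcal Z$ is a Polish space and $\mathcal R\subset\mathcal X\times\mathcal Z$ is Borel.

(c) $\mathcal S$ *characterizes efficiency* on a class of problems if, for every $\pi$ in the class and every $\bar x\in M$, the point $\bar x$ is efficient exactly when $(\pi,\bar x)\in\mathcal S$. Nothing is required outside the class.

Borel conditions may combine values and derivatives of any order by countably many limits and logical operations. Certificate conditions may, in addition, ask for the existence of multipliers, indices, measures, or sequences of such objects. Thus they include (1.2) and its sequential versions.

Our main result, Theorem 3.2, determines when efficiency can be characterized:

| Class | by a Borel condition | by a certificate condition |
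|---|---|---|
| $\mathcal C$ | iff $n=1$ or $p=1$ | iff $n=1$ or $p=1$ |
| $\mathcal C^*$ | iff $n\le2$ or $p=1$ | always |

The closest earlier work known to us belongs to convex geometry. Holický and Keleti [6] constructed convex $G_\delta$ sets in $\mathbb R^4$ whose sets of extreme points have arbitrarily high Borel class; such sets were known to be Borel. Theorem 3.3 (ii) is an analogue for efficient points. The link with optimization is Lemma 2.4, which shows that smooth constraints produce arbitrary $G_\delta$ pieces of the boundary without violating EMFCQ.

Section 2 collects the tools, Section 3 states and proves the results, and Section 4 gives conclusions.

## 2. NOTATIONS AND LEMMAS

A $G_\delta$ set is a countable intersection of open sets, and a $\sigma$-compact set is a countable union of compact sets. A subset of a Polish space is *Souslin* if it is the projection of a Borel subset of a product with another Polish space. It is *co-Souslin* if its complement is Souslin. Certificate conditions are therefore the Souslin subsets of $\mathcal X$. Sections of a subset $H$ of a product are written $H_s=\{\eta\mid(s,\eta)\in H\}$.

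**Lemma 2.1.** [8, Sections 13, 14, 18, 22] In Polish spaces the following holds.

(i) Souslin sets and co-Souslin sets are preserved by countable unions, countable intersections and continuous preimages. A set is Borel if and only if it is Souslin and co-Souslin. Some co-Souslin subset of $\mathbb R$ is not Souslin.

(ii) For every co-Souslin set $A\subset\mathbb R$ there is a $G_\delta$ set $H\subset\mathbb R\times(1,2)$ with $A=\{s\mid H_s=\emptyset\}$. If $A$ is Borel, $H$ can be chosen so that each $H_s$ has at most one element.

(iii) Each Borel set belongs to some class $\Sigma^0_\xi$, where $\xi$ is a countable ordinal. These classes are preserved by continuous preimages, and none of them contains all Borel subsets of $\mathbb R$.

(iv) (Lusin) If $H$ is Borel, then $\{s\mid H_s\text{ is a singleton}\}$ is co-Souslin.

(v) (Arsenin-Kunugui) If $H$ is Borel and all $H_s$ are $\sigma$-compact, then $\{s\mid H_s\ne\emptyset\}$ is Borel.

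In (ii) we have identified the Baire space with the irrational numbers in $(1,2)$.

For $\varepsilon\ge0$ put $M^\varepsilon=\{x\mid G(x,y)>-\varepsilon,\ y\in Y(x)\}$.

**Lemma 2.2.** Each $M^\varepsilon$ is open, and $M^0\subset M=\bigcap_{j\ge1}M^{1/j}$. The relations $x\in M^\varepsilon$ and $x\in M$, as well as the standing assumption on $Y$, define Borel subsets of $\mathcal X$.

**Proof.** Let $x^\nu\to x$, $y^\nu\in Y(x^\nu)$ and $G(x^\nu,y^\nu)\le-\varepsilon$. The bounded sequence $y^\nu$ has a cluster point, which shows that $x\notin M^\varepsilon$. Hence $M^\varepsilon$ is open. The formula for $M$ is clear.

By Lemma 2.1 (v), the following two statements are Borel: "some $y\in Y(x)$ has $G(x,y)\le-\varepsilon$" and "some $(x,y)$ has $y\in Y(x)$, $\|x\|\le r$, $\|y\|\ge r'$". The three sets in question are countable Boolean combinations of such statements. △

All conditions defined below are tacitly intersected with the Borel set on which the standing assumption holds. Now put

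$$W(x)=\{w\in\Delta\mid\mathcal L(x,y,w)\ge0\text{ for all }y\in\mathbb R^m\}.$$

The mapping $W$ has a closed graph.

**Lemma 2.3.** Consider a problem in $\mathcal C$ and $\bar x\in M$.

(i) $W(x)\neq\emptyset$ for $x\in\operatorname{cl}M$, and $F(\bar x,y)=W(\bar x)$ for $y\in Y_0(\bar x)$.

(ii) If $w\in W(\bar x)$ and $D_x\mathcal L(\bar x,y,w)d>0$ for all $y\in Y_0(\bar x)$, then $\bar x+td\in M^0$ for all small $t>0$.

(iii) For each $x\in\operatorname{cl}M$ there is $w\in W(\bar x)$ with $D_x\mathcal L(\bar x,y,w)(x-\bar x)\ge0$ for all $y\in Y_0(\bar x)$.

(iv) $\operatorname{cl}M=\operatorname{cl}M^0=\operatorname{cl}(M\cap\mathbb Q^n)$.

**Proof.** (i) For $x\in M$ the convex system $G(x,y)<0$, $-v_l(x,y)<0$, $l\in L$, has no solution. By [9, Theorem 21.1], $W(x)\ne\emptyset$. Compactness of $\Delta$ extends this to $\operatorname{cl}M$.

Let $y\in Y_0(\bar x)$ and $w\in\Delta$. Then $\mathcal L(\bar x,y,w)\le0$, with equality exactly when all $\gamma_lv_l(\bar x,y)$ vanish. So $w\in W(\bar x)$ if and only if equality holds and $y$ minimizes the convex function $\mathcal L(\bar x,\cdot,w)$. This means $w\in F(\bar x,y)$.

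(ii) Otherwise there are $x^\nu=\bar x+t^\nu d$ with $t^\nu\downarrow0$ and $y^\nu\in Y(x^\nu)$ with $G(x^\nu,y^\nu)\le0$. Along a subsequence, $y^\nu\to y\in Y_0(\bar x)$. We have

$$\mathcal L(x^\nu,y^\nu,w)\le0\le\mathcal L(\bar x,y^\nu,w).$$

The mean value theorem gives $D_x\mathcal L(\bar x,y,w)d\le0$, a contradiction.

(iii) The points $x^\nu=\bar x+(x-\bar x)/\nu$ lie in $\operatorname{cl}M$. Choose $w^\nu\in W(x^\nu)$; along a subsequence, $w^\nu\to w\in W(\bar x)$. For each $y\in Y_0(\bar x)$ we have $\mathcal L(x^\nu,y,w^\nu)\ge0\ge\mathcal L(\bar x,y,w^\nu)$, and the mean value theorem applies again.

(iv) By EMFCQ, (i) and (ii), every point of $M$ is in the closure of the open set $M^0\subset M$. △

The next lemma is the basis of our smooth constructions.

**Lemma 2.4.** Let $Z\subset\mathbb R\times\mathbb R^n$ be a $G_\delta$ set and $g\in C^\infty(\mathbb R^n)$. There is a $C^\infty$ function $v(s,x,y)$, concave in $y\in\mathbb R$, such that for every $s\in\mathbb R$ the constraints

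$$G(x,y)=y,\qquad Y(x)=\{y\in\mathbb R\mid v(s,x,y)\ge0\}$$

satisfy the standing assumptions and have the feasible set

$$M_s=\{x\mid g(x)>0\}\cup\{x\in Z_s\mid g(x)=0\}.\tag{2.1}$$

If $Dg$ has no zero, then EMFCQ holds at every point of $M_s$.

**Proof.** Put $\beta(t)=\int_0^te^{-1/\tau}d\tau$ for $t>0$ and $\beta(t)=0$ for $t\le0$. This function is $C^\infty$ and convex, and $\beta(t)\to\infty$ as $t\to\infty$.

Write the complement of $Z$ as the union of closed sets $N_1\subset N_2\subset\cdots$. Choose $C^\infty$ functions $a_j\ge0$ with zero set $N_j$ (Whitney's theorem), and define

$$h(s,x,y)=\beta(y)+\beta(-y-1)+\sum_{j\ge1}\varepsilon_j\,a_j(s,x)\,\beta(-y-1/j).$$

Here $\varepsilon_j>0$ is so small that the $j$-th term has $C^j$ norm at most $2^{-j}$ on the ball of radius $j$. Then $h$ is $C^\infty$, non-negative and convex in $y$. Moreover, $h(s,x,0)=0$, and therefore $Dh(s,x,0)=0$. There are two cases.

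- If $x\in Z_s$, all $a_j(s,x)$ are positive, so $h(s,x,y)>0$ for $y\ne0$.
- If $(s,x)\in N_j$, then $h(s,x,-1/j)=0$. Indeed, the terms of index $i\ge j$ vanish because $a_i(s,x)=0$, and in all other terms the argument of $\beta$ is non-positive.

Put $v=-g-h$. The first two terms of $h$ ensure that $Y$ maps bounded sets to bounded sets.

If $g(x)>0$, then $Y(x)=\emptyset$, so $x$ is feasible and $V(x)=\emptyset$. If $g(x)<0$, then $Y(x)$ is a neighbourhood of $0$, so $x$ is infeasible. If $g(x)=0$, the two cases above show that $x$ is feasible exactly when $x\in Z_s$. At such a point $Y_0(x)=\{0\}$, $F(x,0)=\{(0,1)\}$ and $V(x)=\{Dg(x)\}$. △

The choice $g=0$, together with Lemma 2.2, shows that the feasible sets of VGSIP are exactly the $G_\delta$ sets.

## 3. EXISTENCE AND NON-EXISTENCE OF EXACT OPTIMALITY CONDITIONS

We treat, in this order,

- weakly and properly efficient points (Theorem 3.1),
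- efficient points (Theorems 3.2, 3.3 and 3.4), and
- linear-quadratic problems (Theorem 3.5).

The first theorem serves for comparison. It adapts an idea known for scalar problems with a convex lower level, namely to require the multiplier rule for *every* lower level multiplier (cf. [10, 11]).

**Theorem 3.1.** Consider a problem in $\mathcal C$. A point $\bar x\in M$ is weakly efficient if and only if there are $\lambda_i\ge0$, not all zero, such that

$$\sum_{i\in P}\lambda_iDf_i(\bar x)\in\operatorname{co}\big(\{D_x\mathcal L(\bar x,y,w)\mid y\in Y_0(\bar x)\}\big)\quad\text{for every }w\in W(\bar x).\tag{3.1}$$

It is properly efficient if and only if (3.1) holds with all $\lambda_i>0$.

**Proof.** By continuity, (b) and (c) of Definition 1.1 do not change when $M$ is replaced by the convex set $\operatorname{cl}M$. By the scalarization theorems for convex problems [2, 3], they hold exactly when $\bar x$ minimizes $\sum_i\lambda_if_i$ on $\operatorname{cl}M$ for weights of the respective kind. With $c=\sum_i\lambda_iDf_i(\bar x)$, this minimality means

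$$c(x-\bar x)\ge0,\qquad x\in\operatorname{cl}M.\tag{3.2}$$

Lemma 2.3 (iii) shows that (3.1) implies (3.2).

Conversely, assume (3.2). Fix $w\in W(\bar x)$ and let $V_w\subset V(\bar x)$ be the compact set of gradients in (3.1). EMFCQ gives $d^0$ with $ad^0>0$ for all $a\in V_w$. In particular, $\operatorname{co}(V_w)$ is closed. If $ad\ge0$ for all $a\in V_w$, then Lemma 2.3 (ii) and (3.2) give $c(d+\varepsilon d^0)\ge0$ for all $\varepsilon>0$. Hence $cd\ge0$, and separation yields $c\in\operatorname{co}(V_w)$. △

By Lemma 2.3 (iv), both properties can also be tested on $M\cap\mathbb Q^n$, so both have Borel characterizations on $\mathcal C$. Efficiency, however, does not depend on $\operatorname{cl}M$ alone.

**Example 3.1.** Let $n=p=2$, $m=|L|=1$, $f(x)=x$ and $G(x,y)=y$.

- For $v(x,y)=-x_1-y^2$ we get $M=\{x\mid x_1\ge0\}$.
- For $v(x,y)=-x_1-(y+x_2^2)^2$ we get $M=\{x\mid x_1>0\}\cup\{0\}$.

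Both problems belong to $\mathcal C^*$ and have $V(0)=\{(1,0)\}$. The origin is efficient only in the second. △

Higher derivatives still distinguish these two problems. The main theorem shows that no refinement of this sort works in general.

**Theorem 3.2.** Fix $n,p,m\ge1$ and $L$.

(i) If $n=1$ or $p=1$, a Borel condition characterizes efficiency on $\mathcal C$. If $n,p\ge2$, no certificate condition does.

(ii) A Borel condition characterizes efficiency on $\mathcal C^*$ if and only if $n\le2$ or $p=1$.

(iii) A certificate condition characterizes efficiency on $\mathcal C^*$.

The negative assertions remain true for the subclasses in which the data are $C^\infty$, $f$ and $G$ are linear, and $\operatorname{cl}M$ is a half-space. They also hold for local efficiency.

**Proof.** For the negative assertions it suffices to treat the smallest dimensions. Indeed, one can add variables $x_i$ on which nothing depends, repeat an objective, add constraints $v_l\equiv1$, and subtract $y_2^2+\dots+y_m^2$ from $v$.

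In Steps 1 and 2 we take $f(x)=(x_1,x_2)$ and apply Lemma 2.4 with $g(x)=x_1$. This gives problems $\pi_s\in\mathcal C$ with $\operatorname{cl}M_s=\{x\mid x_1\ge0\}$. The map $\Phi(s)=(\pi_s,0)$ is continuous, even in the $C^\infty$ topology.

*Step 1. The class $\mathcal C$ with $n=p=2$.* Let $A\subset\mathbb R$ be co-Souslin but not Souslin, and let $H$ be as in Lemma 2.1 (ii). Put

$$Z=\{(s,x)\mid x_2=0\}\cup\bigcup_{k\ge1}\{(s,x)\mid(s,-2^kx_2)\in H\}.$$

The sets indexed by $k$ are $G_\delta$ subsets of the pairwise disjoint open sets $\{2^{-k}<-x_2<2^{1-k}\}$. Hence $Z$ is a $G_\delta$ set.

By (2.1), the origin is feasible, and the feasible points dominating it are $(0,-2^{-k}\eta)$ with $k\ge1$ and $\eta\in H_s$. Thus the origin is efficient for $s\in A$, and it is not locally efficient for $s\notin A$. A certificate condition $\mathcal S$ characterizing either property would make $A=\Phi^{-1}(\mathcal S)$ a Souslin set, a contradiction.

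*Step 2. The class $\mathcal C^*$ with $n=3$, $p=2$.* For a $G_\delta$ set $H\subset\mathbb R\times(1,2)$ define the $G_\delta$ set

$$R(H)=\{(s,0,0)\mid s\in\mathbb R\}\cup\{(s,a,b)\mid a<0,\ (s,b/a)\in H\}.\tag{3.3}$$

Its section at $s$ consists of the origin and the rays with directions $-(1,\eta)$, $\eta\in H_s$.

Suppose that a condition $\mathcal S$ of class $\Sigma^0_\xi$ characterizes efficiency, or local efficiency. Choose a Borel set $A\subset\mathbb R$ outside this class, and a corresponding $H$ whose sections have at most one element. Put $Z=\{(s,x)\mid(s,x_2,x_3)\in R(H)\}$.

Then $M_s$ is the union of an open half-space with a point or a ray in its boundary. It is convex, so $\pi_s\in\mathcal C^*$. For $s\in A$ the origin is efficient. For $s\notin A$ it is dominated by all other points of the ray. Hence $A=\Phi^{-1}(\mathcal S)$ is of class $\Sigma^0_\xi$, a contradiction.

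We turn to the positive assertions. Since the $f_i$ are convex, $\Omega=\Omega(\bar x)$ is convex and contains the segment $(\bar x,z]$ whenever $z\in\Omega$.

*Step 3. The class $\mathcal C$ with $p=1$ or $n=1$.* Let $z\in\Omega\cap M$. If $p=1$, then $\Omega$ is open. If $n=1$, then $\Omega\cap\operatorname{cl}M$ contains the open interval between $\bar x$ and $z$. In both cases $\Omega$ meets $M\cap\mathbb Q^n$, by Lemma 2.3 (iv). So the Borel condition $\Omega\cap M\cap\mathbb Q^n=\emptyset$ characterizes efficiency.

*Step 4. The class $\mathcal C^*$ with $n=2$.* For $a,b\in\mathbb Q^2$ put $e_{a,b}=a+\tau(b-a)$, where

$$\tau=\sup\big(\{0\}\cup\{r\in\mathbb Q\cap[0,1]\mid a+r(b-a)\in M\}\big).$$

This point is a Borel function of $\pi$. Consider two conditions:

(a) $\Omega$ meets a closed triangle with vertices in $M\cap\mathbb Q^2$,

(b) $e_{a,b}\in\Omega\cap M$ for some $a,b\in\mathbb Q^2$.

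They are Borel by Lemmas 2.1 (v) and 2.2, and each of them excludes efficiency.

Conversely, let $z\in\Omega\cap M$. The open segment $I=(\bar x,z)$ lies in $\Omega\cap M$. If it meets $\operatorname{int}M$, then (a) holds. Otherwise $I$ lies on a supporting line of $M$. By Lemma 2.3 (iv) there is a rational point $a\in\operatorname{int}M$. Choose a rational point $b$ strictly on the other side of the line such that $[a,b]$ crosses $I$. The crossing point is $e_{a,b}$, so (b) holds. Thus $\bar x$ is efficient exactly when (a) and (b) both fail.

*Step 5. Assertion (iii).* Call $\{x\mid x_j=q_j,\ j\in J\}$ a *rational flat* if $J\subset\{1,\dots,n\}$ and all $q_j$ are rational. There are countably many of these.

Every non-empty convex set $C$ meets some rational flat in exactly one point. To see this, choose $J$ so that $x\mapsto(x_j)_{j\in J}$ maps the affine hull of $C$ bijectively onto $\mathbb R^{|J|}$, and take a rational point in the image of $C$. If $C$ is a singleton, take $J=\emptyset$.

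Consequently, on $\mathcal C^*$ the point $\bar x$ is efficient if and only if no rational flat meets $\Omega\cap M$ in exactly one point. By Lemma 2.1 (i) and (iv), this defines a Souslin subset of $\mathcal X$. △

Step 5 is a known device for Borel sets with convex sections. It does not yield a usable multiplier rule; its purpose is to show that (ii) cannot be strengthened to certificate conditions.

The obstruction also appears within a single problem. For $A\subset\mathbb R$ put

$$E_A=\{(s,e^{-s},0,0)\mid s\in A\}\subset\mathbb R^4.$$

**Theorem 3.3.** (i) The set of efficient points of any VGSIP is co-Souslin. For every co-Souslin $A\subset\mathbb R$, the set $E_A$ is the set of efficient points of a problem in $\mathcal C$. In particular, this set need not be Borel.

(ii) The set of efficient points of a problem in $\mathcal C^*$ is Borel. For every Borel $A\subset\mathbb R$, the set $E_A$ is the set of efficient points of a problem in $\mathcal C^*$.

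(iii) In both constructions one can take $C^\infty$ data, $m=|L|=1$ and three linear objectives. For $p\le2$, the set of efficient points of any VGSIP is Borel.

**Proof.** The set $M$ is Borel, and its non-efficient points form a projection of the Borel set $\{(x,z)\in M\times M\mid z\in\Omega(x)\}$. So the set $E$ of efficient points is co-Souslin. On $\mathcal C^*$ it is also Souslin by Theorem 3.2 (iii), and hence Borel.

Given $A$, choose $H$ by Lemma 2.1 (ii). Let $f(x)=(x_1,x_2,x_3)$ and $g(x)=x_2-e^{-x_1}$. Lemma 2.4, applied to a set $Z$ with constant sections, gives a problem with

$$M=\{x\mid g(x)>0\}\cup\{x\mid g(x)=0,\ (x_1,x_3,x_4)\in R(H)\}.$$

Since $\operatorname{cl}M=\{g\ge0\}$ is convex, this problem belongs to $\mathcal C$.

A point with $g(x)>0$ is improved by decreasing $x_2$. A feasible point with $g(x)=0$ and $x_3<0$ is improved by doubling $(x_3,x_4)$. The remaining feasible points are $(s,e^{-s},0,0)$, $s\in\mathbb R$. If $z\in M$ dominates such a point, then $z_1\le s$ and $e^{-z_1}\le z_2\le e^{-s}$. Hence $z_1=s$, $z_2=e^{-s}$ and $z_3<0$. A feasible point of this form exists exactly when $H_s\neq\emptyset$. Therefore $E=E_A$.

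If $A$ is Borel, choose $H$ so that its sections have at most one element. Suppose that the open segment between two points of $M$ is not contained in $\{g>0\}$. Since $e^{-x_1}$ is strictly convex in $x_1$, both endpoints then have $g=0$ and the same coordinates $x_1,x_2$. The sections of $R(H)$ are convex, so the segment lies in $M$. Thus $M$ is convex.

Finally, let $p\le2$. The points strictly dominated in all objectives by some feasible point form an open set, so the set $E_w$ of weakly efficient points is Borel. For $p=1$ we have $E=E_w$.

For $p=2$, let $T_i$ be the set of numbers which are the $i$-th coordinate of two different points of $f(E_w)$. For $t\in T_1$ choose $(t,a_t),(t,b_t)\in f(E_w)$ with $a_t<b_t$. If $t<t'$, weak efficiency gives $b_{t'}\le a_t$. Hence the intervals $(a_t,b_t)$ are disjoint and $T_1$ is countable. The same holds for $T_2$.

A feasible point dominating $x\in E_w$ belongs to $E_w$ and agrees with $x$ in one objective. Therefore $E_w\setminus E$ is the countable union, over $i=1,2$ and $t\in T_i$, of the Borel sets

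$$\big\{x\in E_w\mid f_i(x)=t,\ f_{3-i}(x)>\inf\{f_{3-i}(z)\mid z\in M,\ f_i(z)=t\}\big\}.\qquad△$$

Our constructions use a feasible set which is not closed near $\bar x$ and functions which are not real-analytic. Both features are unavoidable.

**Theorem 3.4.** Fix $n,p,m$ and $L$.

(i) There is a Borel condition which, for every problem in $\mathcal C$, is equivalent to efficiency at each $\bar x\in M$ near which $M$ coincides with $\operatorname{cl}M$. This applies if $M$ is closed or if LICQ holds at some $y\in Y_0(\bar x)$.

(ii) A Borel condition characterizes efficiency on the class of all VGSIP with real-analytic data.

**Proof.** (i) The condition $\Omega(\bar x)\cap\operatorname{cl}(M\cap\mathbb Q^n)=\emptyset$ is Borel by Lemma 2.1 (v). By Lemma 2.3 (iv), it says that $\Omega(\bar x)\cap\operatorname{cl}M=\emptyset$, which implies efficiency. If this intersection contains a point $z$, it contains $(\bar x,z]$. The points of this segment close to $\bar x$ are feasible, so $\bar x$ is not efficient.

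If LICQ holds at $y\in Y_0(\bar x)$, then $\alpha>0$ for all $(\alpha,\gamma)\in F(\bar x,y)=W(\bar x)$. Since $W$ has a closed graph and $\Delta$ is compact, the same holds on $W(x)$ for $x$ near $\bar x$. If such an $x$ lies in $\operatorname{cl}M$, any $w\in W(x)$ gives $\alpha G\ge\sum_l\gamma_lv_l\ge0$ on $Y(x)$. Hence $x\in M$.

(ii) Define

$$S_0=\Omega(\bar x),\qquad S_{k+1}=S_k\cap\bigcap_{j\ge1}\operatorname{cl}(S_k\cap M^{1/j}).$$

Each $S_k$ is closed in $S_0$, which is the intersection of an open and a closed set. Hence $S_k$ is locally compact and $\sigma$-compact. The relation $z\in\operatorname{cl}(S_k\cap M^{1/j})$ says that the $\sigma$-compact sets

$$\{z'\in S_k\cap M^{1/j}\mid\|z'-z\|<1/i\},\qquad i\ge1,$$

are all non-empty. By induction and Lemma 2.1 (v), the relation $z\in S_k$ is Borel in $(\pi,\bar x,z)$, and $S_{n+1}=\emptyset$ is a Borel condition. It implies efficiency, because $S_0\cap M\subset S_k$ for all $k$.

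Conversely, let $S_0\cap M=\emptyset$. Suppose that $S_{k+1}$ contains a non-empty relatively open subset $O$ of $S_k$. Then all sets $O\cap M^{1/j}$ are open and dense in $O$, and Baire's theorem gives a point of $O\cap M$, which is impossible. So $S_k\setminus S_{k+1}$ is dense in $S_k$.

Fix an open ball $U\subset\mathbb R^n$. We use the structure $\mathbb R_{\rm an}$ of sets which are first order definable from polynomials and restrictions of real-analytic functions to compact boxes. Every non-empty definable set $T$ satisfies $\dim(\operatorname{cl}T\setminus T)<\dim T$, see [1].

The sets $U\cap S_k$ are definable. Indeed, the recursion is local, $Y$ is bounded on $U$, and the intersection over $j$ can be written as a quantifier over $\varepsilon>0$. If $U\cap S_k\ne\emptyset$, then $T=U\cap(S_k\setminus S_{k+1})$ is non-empty and $U\cap S_{k+1}\subset\operatorname{cl}T\setminus T$. So the dimension drops in each step, and $U\cap S_{n+1}=\emptyset$. Since $U$ was arbitrary, $S_{n+1}=\emptyset$. △

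For polynomial data the obstruction takes a computational form. Call a problem *linear-quadratic* if the $f_i$ are linear, each of $G$ and $v_l$ is the sum of a polynomial of degree at most two in $x$ and a linear function of $y$, and all coefficients are rational. In the final theorem the input is such a problem, of arbitrary dimensions, together with a rational point $\bar x\in M$. Membership in $\mathcal C$ or $\mathcal C^*$ is promised and need not be checked.

**Theorem 3.5.** For linear-quadratic problems the following holds.

(i) On $\mathcal C$, weak and proper efficiency can be decided in polynomial time.

(ii) On $\mathcal C$, deciding efficiency is coNP-hard.

(iii) On $\mathcal C^*$, efficiency cannot be decided in polynomial time unless NP = RP.

Assertions (ii) and (iii) hold even if $p=2$, $G$ is concave and all $v_l$ are convex on $\mathbb R^{n+m}$.

**Proof.** (i) Linear programming decides whether $Y_0(\bar x)$ is empty. If so, put $a=0$. Otherwise it provides $y\in Y_0(\bar x)$ and $w^0\in F(\bar x,y)$. The vector $a(w)=D_x\mathcal L(\bar x,y,w)$ does not depend on $y$, and we put $a=a(w^0)$.

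In the second case, EMFCQ and Lemma 2.3 (iii) give $d$ with $\bar x+td\notin\operatorname{cl}M$ for all $t>0$. So $\bar x$ is a boundary point of the convex set $\operatorname{cl}M$ and minimizes a non-zero linear function $cx$ on it. Theorem 3.1, applied to this single objective, shows that every $a(w)$, $w\in W(\bar x)$, is a positive multiple of $c$.

In both cases (3.1) therefore reduces to $\sum_i\lambda_iDf_i=\mu a$ with $\mu\ge0$. We normalize by $\lambda_i\ge0$, $\sum_i\lambda_i=1$ for weak efficiency and by $\lambda_i\ge1$ for proper efficiency. Each resulting system is a linear feasibility problem.

(ii), (iii) A formula in conjunctive normal form can be converted in polynomial time into an integer system

$$Bu=b,\qquad u\in\{0,1\}^k,\tag{3.4}$$

with the same number of solutions. For this, equate the sum of the literals of each clause to $1+\sum_j2^js_j$, with sufficiently many new binary variables $s_0,s_1,\dots$

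Let $x=(t,r,u)\in\mathbb R\times\mathbb R\times\mathbb R^k$, $y\in\mathbb R^k$ and

$$f(x)=(t,-r),\qquad G(x,y)=t-\|Bu-rb\|^2-\sum_{i=1}^ky_i.$$

As functions $v_l$ take

$$-t,\qquad u_i^2-y_i,\qquad(u_i-r)^2-y_i,\qquad y_i+1\qquad(i=1,\dots,k).$$

All functions are affine in $y$, $G$ is concave, the $v_l$ are convex, and the standing assumptions hold.

For $t>0$ we have $Y(x)=\emptyset$. For $t\le0$,

$$\min_{y\in Y(x)}G(x,y)=t-\|Bu-rb\|^2-\sum_{i=1}^k\min\{u_i^2,(u_i-r)^2\}.$$

Consequently,

$$M=\{x\mid t>0\}\cup\{0\}\cup\{(0,r,ru^*)\mid r\in\mathbb R,\ u^*\text{ solves (3.4)}\},$$

and $\operatorname{cl}M$ is a half-space.

At a feasible point with $t=0$ we have $Y_0(x)=\{0\}$, and the constraints $y_i+1\ge0$ are inactive. Denote the multipliers of the other three types by $\gamma_0,\gamma_i',\gamma_i''$. Then $D_y\mathcal L=0$ means $\gamma_i'+\gamma_i''=\alpha$ for all $i$. Since not all multipliers vanish, $\partial\mathcal L/\partial t=\alpha+\gamma_0>0$. Thus EMFCQ holds, and the problem belongs to $\mathcal C$.

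The origin is efficient exactly when (3.4) has no solution. This proves (ii).

If (3.4) has at most one solution, $M$ is the union of an open half-space with a point or a line in its boundary, so the problem belongs to $\mathcal C^*$. A polynomial algorithm on $\mathcal C^*$ would therefore distinguish unsatisfiable formulas from formulas with exactly one satisfying assignment. By the theorem of Valiant and Vazirani [13], this implies NP = RP. △

## 4. CONCLUSIONS

The conditions in [5] concern weakly and properly efficient points, and on the class $\mathcal C$ they can be sharpened to exact first order characterizations. For efficient points this is impossible. With at least two variables and two objectives, no certificate condition is exact on $\mathcal C$. With at least three variables and two objectives, convexity of the feasible set does not restore a Borel characterization.

Within $\mathcal C$, an exact Borel theory of efficient points therefore needs a further hypothesis, such as closedness of $M$, lower level LICQ or real-analytic data. Under the last of these alone, the test remains computationally hard. Our examples are degenerate by design, and we make no claim about generic problems.
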